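\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\bC}{\mathbf C}
\newcommand{\bg}{\mathbf g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
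\title{\textbf{Deterministic multirate splitting with momentum and the optimal number of operator evaluations for monotone inclusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how often a deterministic splitting algorithm has to use each operator in a sum of one maximally monotone operator, $n$ monotone Lipschitz operators and $m$ cocoercive operators. We propose an algorithm in which every operator has its own period, prove its weak convergence, and bound its linear rate and its residual by one explicit function of the evaluation counts. Lower bounds show that this function is sharp up to absolute constants for all methods whose order of evaluation is fixed in advance, and for all deterministic methods when the counts are comparable or the number of operators is bounded. In particular, an average of $m$ cocoercive operators with condition number $\kappa$ has deterministic complexity $\Theta((\kappa+m\sqrt\kappa)\log(1/\varepsilon))$, whereas forward-backward splitting needs order $m\kappa\log(1/\varepsilon)$. Finding an $\varepsilon$-fixed point of an average of $m$ nonexpansive maps has deterministic complexity $\Theta(1/\varepsilon+m/\sqrt\varepsilon)$, whereas Halpern's iteration needs order $m/\varepsilon$.
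\end{abstract}

\noindent{\bf Keywords:} Monotone inclusion problem; Operator splitting; Momentum; Cocoercive operator; Incremental method; Oracle complexity.

\noindent{\bf AMS Subject Classification}: 47H05, 65K15, 90C25, 90C60

\section{Introduction}
A splitting algorithm treats each term of a monotone inclusion according to its structure, with the aim of avoiding unnecessary evaluations. This paper asks how far that aim can be pursued for the following problem.

\medskip
\noindent{\bf Problem.} Let $\cH$ be a real Hilbert space, and let $\cI,\cJ$ be disjoint index sets with $n$ and $m$ elements, $n+m\ge1$. Given a maximally monotone operator $A$, monotone $\mu_i$-Lipschitz operators $B_i$ and $\beta_j^{-1}$-cocoercive operators $C_j$, find $x\in\cH$ such that
\begin{equation}\label{P}
0\in Fx:=Ax+\sum_{i\in\cI}B_ix+\sum_{j\in\cJ}C_jx .
\end{equation}
We write $\mu=\sum_i\mu_i$ and $\beta=\sum_j\beta_j$, and $\rho\ge0$ is a modulus of strong monotonicity of $A$.

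\medskip
Consider first $n=m=1$. Tseng's method \cite{Tseng} evaluates $B$ and $C$ twice per iteration. Brice\~no-Arias and Davis \cite{BD} saved one evaluation of $C$. Malitsky and Tam \cite{MT} also saved one evaluation of $B$, by means of the semi-forward-reflected-backward scheme
\begin{equation}\label{SFRB}
x_{k+1}=J_{\gamma A}\big(x_k-\gamma(2Bx_k-Bx_{k-1})-\gamma Cx_k\big),\qquad 0<\gamma<\frac{2}{4\mu+\beta}.
\end{equation}
Morin, Banert and Giselsson \cite{MBG} interpreted the reflection as a momentum correction. Qin, Gibali, Zhang and Tang \cite{QGZT}, whose paper is our starting point, combined this correction with \eqref{SFRB} and two related schemes. They proved weak and $R$-linear convergence, derived four-operator methods, and reported numerical gains from cutting $B$ into two pieces. All these methods use all operators at the same frequency, up to a factor two, with a step size of order at most $1/(\mu+\beta)$. This leaves two questions. How many evaluations does each operator really need? When does it pay to keep the terms of a sum separate?

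Several partial answers are known. Sliding methods \cite{LO,KB} give separate counts for Lipschitz operators and gradients, but the bound of Kovalev and Borodich \cite{KB} for $n$ terms contains a factor $6^n$. Random skipping reduces the number of resolvents when $n=0$ \cite{ProxSkip,ZCSL}. Diakonikolas \cite{Dia} obtained a randomized method whose total count is governed by $(\sum_i\sqrt{\mu_i})^2$; see \cite{HXZ,Zhou} for further results on randomized methods.

For sums of cocoercive operators, the known bounds show a large gap. Let $n=0$, $\beta_j=\beta/m$ and $\kappa=\beta/\rho$. With random sampling, $O(m+\kappa)$ evaluations reduce the error by a constant factor \cite{Davis}. The best deterministic bound that we know of is $O(m\kappa)$, which is attained by ignoring the sum structure. The guarantees for incremental gradient methods with a deterministic order \cite{VGO,MGR,CSAGA} do not improve on this order. For gradients, acceleration gives $O(m\sqrt\kappa)$, and this is optimal for deterministic methods \cite{WS}. For general cocoercive operators, however, order $\kappa$ is necessary already when $m=1$ \cite{PR}.

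We show that both questions are governed by a single function. Give $A$ the index $0$, put $\cL=\{0\}\cup\cI\cup\cJ$, and for $\nu\in[1,\infty)^{\cL}$ define
\begin{equation}\label{Phi}
\Phi(\nu)=\frac{\mu}{\nu_0}+\frac{\beta}{\nu_0^2}+\sum_{i\in\cI}\frac{\mu_i}{\nu_i}+\sum_{j\in\cJ}\frac{\beta_j}{\nu_j^2}+\max_{j\in\cJ}\frac{\beta_j}{\nu_j}.
\end{equation}
Here $\nu_\ell$ stands for a number of calls to operator $\ell$. The Lipschitz operators add up at first order in $1/\nu$. The cocoercive operators add up only at second order, and at first order only the worst of them counts. Our contributions are the following.
\begin{itemize}
\item[(i)] We propose a deterministic multirate algorithm and prove its weak convergence (Theorem \ref{thm:weak}). If $\Phi(\nu)\le\rho$, then its restarted form reduces the error by a constant factor with $O(\nu_\ell)$ calls to operator $\ell$, for all $\ell$ simultaneously (Theorem \ref{thm:linear}). Without strong monotonicity, the same counts give a residual $O(\Phi(\nu)\|x_0-x^*\|)$ (Theorem \ref{thm:res}). Both statements carry a one-time overhead of $O(\log\nu_0)$ calls per operator.
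\item[(ii)] We prove that $\Phi$ cannot be improved by more than an absolute constant by any deterministic method whose order of evaluation is fixed in advance (Theorem \ref{thm:lower}). No linear-span assumption is made. If the order may depend on the computed values, the lower bound loses at most a factor proportional to the number of dyadic scales among the $\nu_\ell$.
\item[(iii)] We deduce the optimal counts, among all deterministic methods, for the three-operator problem of \cite{QGZT} and for sums with equal constants (Section \ref{sec:cor}). Keeping $m$ cocoercive terms separate lowers the cost from $m\kappa$ to $\kappa+m\sqrt\kappa$, so that a cyclic order attains the randomized bound $O(m+\kappa)$ when $\kappa\ge m^2$. Keeping Lipschitz terms with equal constants separate gains at most an absolute constant.
\end{itemize}

Section 2 fixes the notation and the oracle model. Section 3 contains the algorithm and the upper bounds, and Section 4 the lower bounds. Section 5 derives the optimal counts, and Section 6 concludes.

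\section{Preliminaries}
The inner product and norm of $\cH$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. We write $\gra A$ and $\zer A$ for the graph and the zero set of $A$, and $J_{\gamma A}=(\Id+\gamma A)^{-1}$. Empty sums and maxima are zero. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute; in particular, they do not depend on $n$ or $m$. To treat the single-valued operators together, we put
\[
(G_i,L_i)=(B_i,\mu_i)\quad(i\in\cI),\qquad (G_j,L_j)=(C_j,\beta_j)\quad(j\in\cJ),\qquad G=\sum_{\ell\ne0}G_\ell .
\]

\begin{definition}
An operator $A$ is $\rho$-strongly monotone if $\ip{u-v}{x-y}\ge\rho\|x-y\|^2$ for all $(x,u),(y,v)\in\gra A$; for $\rho=0$ this means monotone. An operator $C:\cH\to\cH$ is $\beta^{-1}$-cocoercive if $\ip{Cx-Cy}{x-y}\ge\beta^{-1}\|Cx-Cy\|^2$ for all $x,y$.
\end{definition}

\begin{definition}
A \emph{deterministic method} receives $x_0$ and the constants $\rho,\mu_i,\beta_j$. It makes a bounded number of calls and returns a point $\hat x$. A call to $\ell\ne0$ returns $G_\ell y$ for a chosen $y\in\cH$. A call to $0$ returns $J_{\gamma A}y$ for chosen $y\in\cH$ and $\gamma>0$. Each call, and the output, is an arbitrary function of the data and the earlier answers. The method is \emph{scheduled} if the sequence $(\ell_1,\dots,\ell_N)$ of called indices depends only on the constants. We write $N_\ell$ for the number of calls to $\ell$.
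\end{definition}

Constant step-size schemes such as \eqref{SFRB}, cyclic incremental methods and sliding methods are scheduled when run for a prescribed number of iterations.

\begin{lemma}[{\cite[Proposition 20.38 and Lemma 2.47]{BC}}]\label{lem:BC}
\leavevmode
\begin{itemize}
\item[\rm(i)] If $M$ is maximally monotone, $u_k\in Mx_k$, $x_k\rightharpoonup x$ and $u_k\to0$, then $0\in Mx$.
\item[\rm(ii)] Let $Z\neq\emptyset$. If $\|x_k-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $(x_k)$ lie in $Z$, then $(x_k)$ converges weakly to a point of $Z$.
\end{itemize}
\end{lemma}

\section{Main algorithm and convergence analysis}
\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] $A$ is maximally monotone and $\rho$-strongly monotone, with $\rho\ge0$.
\item[(ii)] Each $B_i:\cH\to\cH$ is monotone and $\mu_i$-Lipschitz, with $\mu_i>0$.
\item[(iii)] Each $C_j:\cH\to\cH$ is $\beta_j^{-1}$-cocoercive, with $\beta_j>0$.
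\item[(iv)] $\zer F\ne\emptyset$.
\end{itemize}
\end{assumption}

\subsection{Multirate splitting algorithm with momentum}
Between two calls, operator $\ell$ is represented by the affine map $y\mapsto g_\ell+\theta_\ell(y-z_\ell)$. The pair $(z_\ell,g_\ell)$ is refreshed every $p_\ell$ iterations, by a rule that depends on the type of the operator.

\begin{algorithm}[Multirate splitting with momentum]\label{alg}
Choose $\alpha>0$, and weights $\theta_\ell>0$ and integer periods $p_\ell\ge1$ for $\ell\in\cL$. Start from $x=z_\ell=x_0$, $g_i=B_ix_0$ for $i\in\cI$, arbitrary $g_j$ for $j\in\cJ$, and $g_0=-\sum_{\ell\ne0}g_\ell$. For $k=1,2,\dots$, do the following.

\emph{Step 1.} Compute
\[
y_k=\frac{\alpha x+\sum_{\ell\in\cL}(\theta_\ell z_\ell-g_\ell)}{\alpha+\sum_{\ell\in\cL}\theta_\ell}
\]
and replace $x$ by $x^+=y_k$.

\emph{Step 2.} Go through the indices $\ell$ for which $p_\ell$ divides $k$, in a fixed order. For each of them, let $w$ be the mean of $y_{k-p_\ell+1},\dots,y_k$, and overwrite the variables by the values marked with $+$:
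\begin{align*}
\ell=0:&\quad z_0^+=J_{A/\theta_0}(w+g_0/\theta_0),&&g_0^+=g_0+\theta_0(w-z_0^+);\\
\ell=i\in\cI:&\quad z_i^+=w,&&g_i^+=2B_iw-B_iz_i;\\
\ell=j\in\cJ:&\quad z_j^+=x^+=\frac{\alpha x+p_j(\theta_jw+g_j-c)}{\alpha+p_j\theta_j},&&g_j^+=g_j+\theta_j(w-z_j^+),
\end{align*}
where $c=C_jx$ is evaluated at the current value of $x$.
\end{algorithm}

Each update makes one call, since $B_iz_i$ is stored. We call $u_i=g_i-B_iz_i$ the momentum of $B_i$. For $x^*\in\zer F$, put $g_\ell^*=G_\ell x^*$ for $\ell\ne0$ and $g_0^*=-Gx^*\in Ax^*$. Define
\begin{align*}
V_\ell&=\theta_\ell\|z_\ell-x^*\|^2+\theta_\ell^{-1}\|g_\ell-g_\ell^*\|^2&&(\ell\in\{0\}\cup\cJ),\\
V_i&=\theta_i\|z_i-x^*\|^2-2\ip{u_i}{z_i-x^*}+2\theta_i^{-1}\|u_i\|^2&&(i\in\cI).
\end{align*}
These quantities are nonnegative. Let $\Psi_k$ be the value of
\[
\Psi=\alpha\|x-x^*\|^2+\sum_{\ell\in\cL}p_\ell V_\ell
\]
at the end of iteration $k$, with $\Psi_0$ its initial value.

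\begin{lemma}\label{lem:energy}
Let Assumption \ref{ass} hold. Suppose that $\theta_i\ge2\mu_i$ for $i\in\cI$ and $\delta:=\alpha-\max_jp_j\beta_j\ge0$. If $0\le k'<k''$ are multiples of all the periods, then
\begin{equation}\label{energy}
\begin{aligned}
\Psi_{k''}&+\sum_{\text{updates of }0}p_0\big(2\rho\|z_0^+-x^*\|^2+\theta_0\|w-z_0\|^2\big)\\
&+\sum_{j\in\cJ}\ \sum_{\text{updates of }j}\frac{p_j}{\beta_j}\|c-C_jx^*\|^2+\delta\sum_{\text{changes of }x}\|x^+-x\|^2\le\Psi_{k'},
\end{aligned}
\end{equation}
where the sums extend over the iterations $k'<k\le k''$.
\end{lemma}

\begin{proof}
Subtract $x^*$ from $x,y_k,z_\ell$ and $g_\ell^*$ from $g_\ell$. Since $\sum_\ell g_\ell^*=0$, the new variables obey the same recursion for the operators $A(\cdot+x^*)-g_0^*$ and $G_\ell(\cdot+x^*)-g_\ell^*$. Hence we may assume that $x^*=0$ and all $g_\ell^*=0$.

Step 1 says that
\begin{equation}\label{step1}
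\alpha(y_k-x)+\sum_{\ell\in\cL}\big(g_\ell+\theta_\ell(y_k-z_\ell)\big)=0 .
\end{equation}
Taking the inner product with $2y_k$ gives
\begin{equation}\label{step1b}
\alpha\big(\|y_k\|^2-\|x\|^2+\|y_k-x\|^2\big)+2\sum_{\ell\in\cL}\ip{g_\ell+\theta_\ell(y_k-z_\ell)}{y_k}=0 .
\end{equation}
Fix $\ell$ and one of its updates, and drop the index $\ell$. The pair $(z,g)$ is the same in the $p$ executions of Step 1 that precede this update. By convexity of $\|\cdot\|^2$, their terms in \eqref{step1b} satisfy
\begin{equation}\label{block}
2\sum_k\ip{g+\theta(y_k-z)}{y_k}\ge2p\ip{h}{w},\qquad h:=g+\theta(w-z).
\end{equation}
We now estimate $\ip hw$ for each type of operator.

Let $\ell\in\cI$. Then $u^+=Bw-Bz$ and $h=Bw-u^++u+\theta(w-z)$. We have $\ip{Bw}{w}\ge0$ and $2\ip{u}{w-z}\ge-\frac2\theta\|u\|^2-\frac\theta2\|w-z\|^2$. Therefore
\begin{equation}\label{estB}
\begin{aligned}
2\ip hw&\ge-2\ip{u^+}{w}+2\ip uz+2\ip{u}{w-z}+\theta\big(\|w\|^2-\|z\|^2+\|w-z\|^2\big)\\
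&\ge V^+-V+\tfrac\theta2\|w-z\|^2-\tfrac2\theta\|u^+\|^2\ \ge\ V^+-V,
\end{aligned}
\end{equation}
where the last step uses $\|u^+\|\le\mu_\ell\|w-z\|\le\frac\theta2\|w-z\|$.

Let $\ell\in\{0\}\cup\cJ$, and put $\Delta z=z^+-z$ and $\Delta g=g^+-g$. Then $w=z^++\Delta g/\theta$ and $h=g^++\theta\Delta z$, so
\[
\ip hw=\ip{g^+}{z^+}+\theta^{-1}\ip{g^+}{\Delta g}+\theta\ip{z^+}{\Delta z}+\ip{\Delta z}{\Delta g}.
\]
We use $2\ip{z^+}{\Delta z}=\|z^+\|^2-\|z\|^2+\|\Delta z\|^2$, the same identity for $g$, and $\Delta z+\Delta g/\theta=w-z$. This yields
\begin{equation}\label{admm}
2\ip hw=V^+-V+\theta\|w-z\|^2+2\ip{g^+}{z^+}.
\end{equation}
If $\ell=0$, then $g^+\in Az^+$, and thus
\begin{equation}\label{estA}
\ip{g^+}{z^+}\ge\rho\|z^+\|^2 .
\end{equation}
If $\ell=j\in\cJ$, then $z^+=x^+$, and the update can be rewritten as
\begin{equation}\label{impulse}
\alpha(x^+-x)=p(g^+-c).
\end{equation}
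Cocoercivity and Young's inequality give
\[
2\ip{c}{x^+}\ge\tfrac2{\beta_j}\|c\|^2+2\ip{c}{x^+-x}\ge\tfrac1{\beta_j}\|c\|^2-\beta_j\|x^+-x\|^2 .
\]
Together with \eqref{impulse}, this implies
\begin{equation}\label{estC}
2p\ip{g^+}{z^+}\ge\alpha\big(\|x^+\|^2-\|x\|^2\big)+\delta\|x^+-x\|^2+\frac p{\beta_j}\|c\|^2 .
\end{equation}

Sum \eqref{step1b} over $k'<k\le k''$ and apply \eqref{block}--\eqref{estA} and \eqref{estC}. The terms $V_\ell$ telescope. So does $\alpha\|x\|^2$, because each change of $x$ appears exactly once, either in \eqref{step1b} or in \eqref{estC}. Since $\alpha\ge\delta$, we obtain \eqref{energy}.
\end{proof}

\begin{theorem}\label{thm:weak}
Let Assumption \ref{ass} hold, let $\theta_i\ge2\mu_i$ for $i\in\cI$, and let $\alpha>\max_jp_j\beta_j$. Then the sequence $(y_k)$ of Algorithm \ref{alg} converges weakly to a point of $\zer F$.
\end{theorem}

\begin{proof}
Let $P$ be a common multiple of the periods, and fix $x^*\in\zer F$. By Lemma \ref{lem:energy}, $\Psi_k$ converges along the multiples of $P$, and the terms of the sums in \eqref{energy} tend to zero. Since $\delta>0$, the changes of $x$ tend to zero. Hence $y_{k+1}-y_k\to0$, the sequence $(y_k)$ is bounded, and $z_\ell-y_k\to0$ for $\ell\neq0$. The term $\|w-z_0\|^2$ gives $z_0-y_k\to0$ as well.

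Lipschitz continuity now yields $u_i\to0$. By \eqref{impulse} and \eqref{energy}, both $g_j-C_jy_k$ and $g_j-C_jx^*$ tend to zero. By \eqref{step1}, $\sum_\ell g_\ell\to0$, and so $g_0+Gz_0\to0$.

The operator $M(z,g)=\{Gz+g\}\times(A^{-1}g-z)$ on $\cH^2$ is maximally monotone, being the sum of a maximally monotone operator and a bounded skew one \cite[Corollary 25.5]{BC}. Its zeros are the pairs $(x^*,-Gx^*)$ with $x^*\in\zer F$. After the first update of $0$ we have $(Gz_0+g_0,0)\in M(z_0,g_0)$. By Lemma \ref{lem:BC}(i), all weak cluster points of $(z_0,g_0)$ belong to $\zer M$. Moreover,
\[
\Psi_k-\Big(\alpha+\sum_\ell p_\ell\theta_\ell\Big)\|z_0-x^*\|^2-\frac{p_0}{\theta_0}\|g_0+Gx^*\|^2\to0 .
\]
Thus Lemma \ref{lem:BC}(ii) applies along the multiples of $P$, in a weighted norm on $\cH^2$. The claim follows from $z_0-y_k\to0$ and $y_{k+1}-y_k\to0$.
\end{proof}

\begin{remark}
\leavevmode
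\begin{itemize}
\item[(i)] The rule for $B_i$ is the reflection, or momentum correction, of \cite{MT,MBG,QGZT}, applied to block averages. The updates of $g_0$ and $g_j$ are multiplier steps, and \eqref{admm} is the usual identity behind the alternating direction method \cite{GM}.
\item[(ii)] The operators $C_j$ act one after another on a single vector $x$, and the condition on $\alpha$ involves a maximum rather than a sum. Step sizes independent of $m$ also occur for ring networks \cite{AMTT}. The point here is that the weights $\theta_j$ of the stored copies $z_j$ may be much smaller than $\beta_j$. A similar use of weak coupling underlies \cite{ProxSkip}.
\item[(iii)] If the running sums of $y_k$ and of $\theta_\ell z_\ell-g_\ell$ are maintained, then Step 1 and each update take $O(1)$ vector operations. The algorithm stores $O(n+m)$ vectors.
\end{itemize}
\end{remark}

\subsection{Linear convergence}
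For $\bg=(g_j)_{j\in\cJ}$, write $|\bg|^2=\sum_j\beta_j^{-1}\|g_j\|^2$, and let $\bC x=(C_jx)_{j\in\cJ}$. When $\rho>0$, we measure the error of a pair $(x,\bg)$ by
\[
\cE(x,\bg)=2\rho\|x-x^*\|^2+|\bg-\bC x^*|^2 .
\]
Suppose that $\Phi(\nu)\le\rho$. Let $\hat\nu_\ell$ be the power of two in $[8\nu_\ell,16\nu_\ell)$, and set
\begin{equation}\label{par}
P=\max_\ell\hat\nu_\ell,\quad p_\ell=\frac P{\hat\nu_\ell},\quad\alpha=\frac{P\rho}2,\quad
\theta_0=\mu+\frac{4\beta}{\hat\nu_0},\quad\theta_i=2\mu_i,\quad\theta_j=\frac{4\beta_j}{\hat\nu_j}.
\end{equation}
An \emph{epoch} consists of $P$ iterations of Algorithm \ref{alg} with these parameters, started from $(x_0,\bg)$. It returns the mean $\bar x$ of the $\hat\nu_0$ points $z_0^+$ and, for each $j$, the mean $\bar g_j$ of the $\hat\nu_j$ computed values of $C_j$. An epoch calls operator $\ell$ at most $17\nu_\ell$ times.

\begin{lemma}\label{lem:epoch}
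If Assumption \ref{ass} holds and $\Phi(\nu)\le\rho$, then $\cE(\bar x,\bar\bg)\le\frac12\cE(x_0,\bg)$.
\end{lemma}

\begin{proof}
We have $\Phi(\hat\nu)\le\rho/8$, so $p_j\beta_j\le P\rho/8\le\alpha$. Divide \eqref{energy}, with $k'=0$ and $k''=P$, by $P$. Convexity gives $\cE(\bar x,\bar\bg)\le\Psi_0/P$.

Put $d=\|x_0-x^*\|$ and $\zeta=|\bg-\bC x^*|$. By the choice of $g_0$ and the Cauchy--Schwarz inequality,
\[
\|g_0-g_0^*\|^2\le\big(\mu d+\sqrt\beta\,\zeta\big)^2\le\theta_0\big(\mu d^2+\tfrac14\hat\nu_0\zeta^2\big).
\]
Initially $u_i=0$. Consequently,
\[
\frac{\Psi_0}P\le\Big(\frac\rho2+\frac{2\mu}{\hat\nu_0}+\frac{4\beta}{\hat\nu_0^2}+\sum_i\frac{2\mu_i}{\hat\nu_i}+\sum_j\frac{4\beta_j}{\hat\nu_j^2}\Big)d^2+\frac{\zeta^2}4+\frac{\zeta^2}4\le\rho d^2+\frac{\zeta^2}2 .\qedhere
\]
\end{proof}

Repeated epochs therefore converge $R$-linearly. To find a good initial $\bg$, we regularize. Adding $\lambda(\Id-x)$ to $A$ raises its modulus by $\lambda$, and a resolvent of the new operator costs one resolvent of $A$.

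\begin{lemma}\label{lem:reg}
Let Assumption \ref{ass} hold, and let $x^*\in\zer F$, $x\in\cH$, $\lambda>0$ and $d=\|x-x^*\|$. The zero $x^\lambda$ of $F+\lambda(\Id-x)$ satisfies
\[
\|x-x^\lambda\|\le d,\qquad\|x^\lambda-x^*\|\le d,\qquad|\bC x^\lambda-\bC x^*|^2\le\lambda d^2/4 .
\]
\end{lemma}

\begin{proof}
The zero exists because $F$ is maximally monotone. Put $a=x-x^\lambda$ and $b=x^\lambda-x^*$. Since $\lambda a\in Fx^\lambda$, monotonicity and cocoercivity give $\lambda\ip ab\ge|\bC x^\lambda-\bC x^*|^2\ge0$. Now use $d^2=\|a\|^2+2\ip ab+\|b\|^2\ge4\ip ab$.
\end{proof}

Given $\lambda\ge\Phi(\nu)$, put $\lambda_s=4^s\lambda$ and $S=\lceil\log_2\nu_0\rceil$. By \eqref{Phi}, $\lambda_S\ge\mu+\beta$. The counts $\nu^{(s)}_\ell=\max\{1,2^{-s}\nu_\ell\}$ satisfy $\Phi(\nu^{(s)})\le\lambda_s$. An \emph{epoch of level $s$} is an epoch with counts $\nu^{(s)}$ and modulus $\lambda_s$ in place of $\rho$. A bounded number of epochs at each level $0,\dots,S$ costs $O(\nu_\ell+\log\nu_0)$ calls to operator $\ell$.

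\begin{lemma}\label{lem:warm}
Let Assumption \ref{ass} hold and $\lambda\ge\Phi(\nu)$. A scheduled method with $N_\ell=O(\nu_\ell+\log\nu_0)$ finds $\bg$ such that $|\bg-\bC x^*|^2\le4\lambda\|x_0-x^*\|^2$ for every $x^*\in\zer F$.
\end{lemma}

\begin{proof}
Let $d=\|x_0-x^*\|$. The choice $\bg=\bC x_0$ satisfies $|\bg-\bC x^*|^2\le\beta d^2\le4\lambda_Sd^2$.

Suppose that $|\bg-\bC x^*|^2\le4\lambda_sd^2$ for some $s\ge1$. Apply six epochs of level $s$ to $F+\lambda_s(\Id-x_0)$, starting from $(x_0,\bg)$. By Lemma \ref{lem:reg}, the initial error for this problem is at most
\begin{equation}\label{nine}
2\lambda_sd^2+\big(2+\tfrac12\big)^2\lambda_sd^2\le9\lambda_sd^2 .
\end{equation}
By Lemma \ref{lem:epoch}, the final error is at most $\lambda_sd^2/4$. Using Lemma \ref{lem:reg} again, we see that the new $\bg$ satisfies $|\bg-\bC x^*|^2\le(\frac12+\frac12)^2\lambda_sd^2=4\lambda_{s-1}d^2$. Repeat this for $s=S,\dots,1$.
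\end{proof}

\begin{theorem}\label{thm:linear}
Let Assumption \ref{ass} hold, $\Phi(\nu)\le\rho$ and $q\ge1$. There is a scheduled method with $N_\ell=O(q\nu_\ell+\log\nu_0)$ for every $\ell\in\cL$ whose output satisfies
\[
\|\hat x-x^*\|\le e^{-q}\|x_0-x^*\| .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:warm} with $\lambda=\rho$ gives $\cE(x_0,\bg)\le6\rho\|x_0-x^*\|^2$. After $t$ epochs, Lemma \ref{lem:epoch} gives $\|\hat x-x^*\|^2\le3\cdot2^{-t}\|x_0-x^*\|^2$. Take $t=\lceil3q\rceil+2$.
\end{proof}

\subsection{Residual bound without strong monotonicity}
We combine Lemma \ref{lem:epoch} with recursive regularization, which is due to Allen-Zhu \cite{AZ} and was adapted to minimax problems by Chen and Luo \cite{CL}.

\begin{theorem}\label{thm:res}
Let Assumption \ref{ass} hold with $\rho=0$, and let $\nu\in[1,\infty)^{\cL}$. There is a scheduled method with $N_\ell=O(\nu_\ell+\log\nu_0)$ for every $\ell\in\cL$ whose output satisfies
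\[
\dist(0,F\hat x)\le38\,\Phi(\nu)\,\|x_0-x^*\|\qquad\text{for every }x^*\in\zer F .
\]
\end{theorem}

\begin{proof}
Let $\lambda=\Phi(\nu)$ and $d=\|x_0-x^*\|$, and take $\bg^0$ from Lemma \ref{lem:warm}. Put $F_0=F+\lambda(\Id-x_0)$. For $s=0,\dots,S-1$, apply nine epochs of level $s$ to $F_s$, starting from $(x_s,\bg^s)$. Call the result $(x_{s+1},\bg^{s+1})$, and set
\[
F_{s+1}=F_s+3\lambda_s(\Id-x_{s+1}).
\]
The total regularization in $F_s$ is $\lambda_s$. Let $x_s^*$ be the zero of $F_s$, and let $\cE_s$ be the corresponding error.

As in \eqref{nine}, $\cE_0(x_0,\bg^0)\le9\lambda d^2$. Put $d_s=\|x_{s+1}-x_s^*\|$. Lemma \ref{lem:reg}, applied to $F_s$, gives $\|x_{s+1}^*-x_s^*\|\le d_s$ and
\[
\cE_{s+1}(x_{s+1},\bg^{s+1})\le8\lambda_sd_s^2+2|\bg^{s+1}-\bC x_s^*|^2+\tfrac32\lambda_sd_s^2\le5\,\cE_s(x_{s+1},\bg^{s+1}).
\]
Since $5\cdot2^{-9}\le1/64$, it follows that $\cE_s(x_s,\bg^s)\le9\lambda d^2\,64^{-s}$. Hence $\|x_s-x_s^*\|$ and $d_s$ are at most $3d\,16^{-s}$. The triangle inequality then gives $\|x_s-x_S^*\|\le7d\,16^{-s}$.

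The coefficient of $\Id-x_s$ in $F_S$ is at most $\lambda_s$. Thus $0\in F_Sx_S^*$ provides $v\in Fx_S^*$ with
\[
\|v\|\le\sum_{s=0}^S\lambda_s\|x_s-x_S^*\|\le10\lambda d .
\]
Let $L=\mu+\beta\le\lambda_S$, so that $L\|x_S-x_S^*\|\le3\lambda d$. Return $\hat x=J_{A/L}(x_S-Gx_S/L)$. Since $x_S^*=J_{A/L}(x_S^*-Gx_S^*/L+v/L)$ and $G$ is $L$-Lipschitz,
\[
L\|\hat x-x_S\|\le3L\|x_S-x_S^*\|+\|v\|\le19\lambda d .
\]
The vector $L(x_S-\hat x)+G\hat x-Gx_S$ belongs to $F\hat x$ and has norm at most $38\lambda d$.
\end{proof}

\section{Lower complexity bounds}
From now on, $\cH$ is infinite-dimensional. In this section $\rho>0$ and $x_0=0$. An \emph{instance} is a family of operators that satisfies Assumption \ref{ass} with the given constants and has $x^*\ne0$. The \emph{relative error} of a method is $\|\hat x-x^*\|/\|x_0-x^*\|$. All instances constructed below are affine.

\subsection{Reduction to nested subspaces}
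We first state the resisting oracle argument of Nemirovsky and Yudin \cite{NY} in the form that we need. Fix a separable Hilbert space $\cK$.

\begin{definition}
A \emph{model} for a sequence $\sigma=(\ell_1,\dots,\ell_N)$ consists of a vector $0\ne\xi\in\cK$, closed subspaces $\cK_0\subset\dots\subset\cK_N$, and bounded linear monotone operators $M_\ell$ on $\cK$, $\ell\in\cL$, such that
\begin{itemize}
\item[(i)] $\|M_i\|\le\mu_i$ for $i\in\cI$, and $M_j$ is $\beta_j^{-1}$-cocoercive for $j\in\cJ$;
\item[(ii)] $b:=\rho\xi+\sum_{\ell\in\cL}M_\ell\xi$ belongs to $\cK_0$;
\item[(iii)] $M_{\ell_k}\cK_{k-1}\subset\cK_k$ if $\ell_k\ne0$, and $M_0\cK_k\subset\cK_k$ if $\ell_k=0$.
\end{itemize}
A family of models, one for each finite $\sigma$, is \emph{causal} if $b$ and $\cK_0$ do not depend on $\sigma$, while $\cK_k$ and the restriction of $M_{\ell_k}$ to $\cK_k$ depend only on $\ell_1,\dots,\ell_k$.
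\end{definition}

\begin{lemma}\label{lem:resist}
Let a family of models and a deterministic method be given. Suppose that the method is scheduled or the family is causal. Then there is an instance on which the relative error is at least $\dist(\xi,\cK_N)/\|\xi\|$, where the model is that of the sequence of calls made on this instance.
\end{lemma}

\begin{proof}
For a linear isometry $Q:\cK\to\cH$, the operators
\[
Ax=\rho x+QM_0Q^*x-Qb,\qquad G_\ell=QM_\ell Q^*\quad(\ell\ne0)
\]
form an instance with solution $Q\xi$. We construct $Q$ while the method runs, always keeping its range of infinite codimension.

Define $Q$ on $\cK_0$ arbitrarily. When the method makes its $k$th call, at a point $y_k$, extend $Q$ to $\cK_k$ so that $Q(\cK_k\ominus\cK_{k-1})$ is orthogonal to $y_1,\dots,y_k$. All later extensions will also be orthogonal to $y_k$. Hence $Q^*y_k$ lies in $\cK_{k-1}$ and is already determined. If $\ell_k\neq0$, then (iii) determines the answer $QM_{\ell_k}Q^*y_k$. If $\ell_k=0$, the answer is
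\[
J_{\gamma A}y_k=Q\big((1+\gamma\rho)\Id+\gamma M_0\big)^{-1}(Q^*y_k+\gamma b)+\frac{y_k-QQ^*y_k}{1+\gamma\rho}.
\]
It is determined too, because $(1+\gamma\rho)\Id+\gamma M_0$ restricts to a strongly monotone, hence bijective, operator on $\cK_k$.

For a scheduled method, the whole model is known in advance. For a causal family, the data used at call $k$ are known at that call. Every initial part of the dialogue occurs on some instance, so the method stops. Finally, extend $Q$ so that $Q\cK_N^\perp$ is orthogonal to all $y_k$ and to $\hat x$. Then $Q^*\hat x\in\cK_N$, and $\|\hat x-Q\xi\|\ge\|Q^*\hat x-\xi\|\ge\dist(\xi,\cK_N)$.
\end{proof}

The last term of $\Phi$ comes from the classical shift example; compare \cite{PR}.

\begin{lemma}\label{lem:shift}
Let $\emptyset\ne E\subset\cI\cup\cJ$ and $L_E=\sum_{\ell\in E}L_\ell$. For every deterministic method there is an instance on which the relative error is at least $\exp\big(-2\rho(1+\sum_{\ell\in E}N_\ell)/L_E\big)$.
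\end{lemma}

\begin{proof}
Let $(e_r)_{r\ge0}$ be an orthonormal basis of $\cK$, and let $Ue_r=e_{r+1}$. Put $M_\ell=\frac12L_\ell(\Id-U)$ for $\ell\in E$, which is $L_\ell^{-1}$-cocoercive, and $M_\ell=0$ otherwise. Let $\xi=\sum_r\tau^re_r$ with $\tau=(1+2\rho/L_E)^{-1}\ge e^{-2\rho/L_E}$. Then $b$ is a multiple of $e_0$. Let $\cK_k$ be spanned by $e_0,\dots,e_r$, where $r$ is the number of calls to $E$ among the first $k$. This family is causal, and $\dist(\xi,\cK_k)=\tau^{r+1}\|\xi\|$. Apply Lemma \ref{lem:resist}.
\end{proof}

\subsection{Hard instances from partitions of unity}
For the other terms of $\Phi$, we place the calls on a time axis. We then share one linear equation among the operators, in such a way that no operator contributes to it at a time when it is called.

\begin{definition}
A \emph{partition} for $\sigma$ consists of times $1=t_0\le t_1\le\dots\le t_N$ and bounded Lipschitz functions $\eta_\ell:[0,\infty)\to[0,\infty)$, $\ell\in\cL$, such that
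\[
\sum_{\ell\in\cL}\eta_\ell^2=1\ \text{ on }[1,\infty),\qquad\eta_\ell=0\ \text{ on }Z_\ell:=\{0\}\cup\{t_k:k\geq1,\ \ell_k=\ell\}.
\]
For $f>0$ and $\omega\ge1$, we say that $\eta_\ell$ has \emph{size} $(f,\omega)$ if $\eta_\ell\le32\sqrt f$ and $|\eta_\ell'|\le32\sqrt f\,\omega$ almost everywhere.
\end{definition}

\begin{lemma}\label{lem:ops}
Given a partition, let $\cK=L^2(0,\infty)$, $\cK_k=L^2(0,t_k)$ and $\xi(t)=e^{-t}$. For each $a\in\{1,2\}$ there are bounded operators $M_\ell$, skew if $a=1$ and self-adjoint positive semidefinite if $a=2$, with the following properties.
\begin{itemize}
\item[\rm(i)] If $\eta_\ell$ has size $(f,\omega)$, then $\|M_\ell\|\le9216\,\rho f\omega^a$. If $\eta_\ell=0$, then $M_\ell=0$.
\item[\rm(ii)] The vector $b=\rho\xi+\sum_\ell M_\ell\xi$ lies in $\cK_0$ and depends only on the function $\sum_\ell\eta_\ell^2$.
\item[\rm(iii)] $M_{\ell_k}$ maps $\cK_k$ into itself, and this restriction depends only on $Z_{\ell_k}\cap[0,t_k]$ and on $\eta_{\ell_k}$ restricted to $[0,t_k]$.
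\end{itemize}
\end{lemma}

\begin{proof}
The set $Z_\ell$ cuts $(0,\infty)$ into finitely many intervals. We define $M_\ell$ on $L^2(\Delta)$ separately for each such interval $\Delta$, using only the values of $\eta=\eta_\ell$ on $\Delta$. This gives (iii). Inner products and norms below are those of $L^2(\Delta)$. The function $e^{-2t}\eta^2$ vanishes at both ends of $\Delta$, also when one end is $\infty$.

Let $a=1$, and put
\[
v_\ell=\tfrac\rho2e^t(e^{-2t}\eta^2)'=\rho(\eta\eta'-\eta^2)\xi .
\]
Then $\ip{v_\ell}{\xi}=0$. Hence the skew operator
\[
M_\ell u=\frac{\ip u\xi v_\ell-\ip u{v_\ell}\xi}{\|\xi\|^2}
\]
maps $\xi$ to $v_\ell$ and has norm $\|v_\ell\|/\|\xi\|\le2\cdot32^2\rho f\omega$.

Let $a=2$, and put
\[
v_\ell=\rho(e^{-t}\eta^2)'=\rho(2\eta'-\eta)\eta\xi .
\]
Integration by parts gives $\ip{v_\ell}\xi=\rho\|\eta\xi\|^2$. If this number is zero, then $v_\ell=0$ on $\Delta$, and we take $M_\ell=0$ there. Otherwise we take
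\[
M_\ell u=\frac{\ip u{v_\ell}}{\ip\xi{v_\ell}}\,v_\ell .
\]
This operator is positive semidefinite, maps $\xi$ to $v_\ell$, and has norm $\|v_\ell\|^2/\ip\xi{v_\ell}\le9\cdot32^2\rho f\omega^2$. This proves (i).

In both cases $\sum_\ell v_\ell$ depends only on $\sum_\ell\eta_\ell^2$ and equals $-\rho\xi$ on $(1,\infty)$. This proves (ii).
\end{proof}

The next lemma is the main step. The difficulty is that the operators live on different time scales, and a rarely called operator cannot follow the fast variations of a frequently called one. In the case of a single scale, we use the division into rounds of Woodworth and Srebro \cite{WS}.

\begin{lemma}\label{lem:part}
Let $E\subset\cI\cup\cJ$. Let $f_\ell>0$ and $\omega_\ell\ge1$ for $\ell\in E$, with $\sum_{\ell\in E}f_\ell=1$. For a sequence $\sigma$, put $W=\sum_{\ell\in E}f_\ell N_\ell/\omega_\ell$. In each of the following cases, $\sigma$ has a partition in which $\eta_\ell$ has size $(f_\ell,\omega_\ell)$ for $\ell\in E$ and $\eta_\ell=0$ for $\ell\notin E\cup\{0\}$.
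\begin{itemize}
\item[\rm(a)] If all $f_\ell\le\frac18$, one can have $t_N\le1+8W$.
\item[\rm(b)] If all $f_\ell\le\frac18$ and all $\omega_\ell=\omega$, one can have $t_N\le2+4W$.
\item[\rm(c)] If all $\omega_\ell=\omega$, one can have $t_N\le1+2N_0/\omega$.
\end{itemize}
In {\rm(b)} and {\rm(c)}, the function $\sum_\ell\eta_\ell^2$ does not depend on $\sigma$, while $t_k$ and the restriction of $\eta_{\ell_k}$ to $[0,t_k]$ depend only on $\ell_1,\dots,\ell_k$.
\end{lemma}

\begin{proof}
In (a) and (b) we take $\eta_0=0$, and $t_k=t_{k-1}$ whenever $\ell_k\notin E$. In these cases we may therefore assume that all $\ell_k\in E$.

(a) \emph{The times.} Put $s_0=0$. Recursively, let $s_k$ be the least $s\ge s_{k-1}$ for which
\[
\Lambda_k(s):=\sum_{1\le r<k}f_{\ell_r}\mathbf 1\{s_r\le s<s_r+1/\omega_{\ell_r}\}\le\tfrac14 .
\]
It exists because $\Lambda_k$ is a right-continuous step function with bounded support. On $[s_{k-1},s_k)$ we have $\Lambda_{N+1}\ge\Lambda_k>\frac14$. Since $\int\Lambda_{N+1}=W$, it follows that $s_N\le4W$. Moreover, for every $k$,
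\begin{equation}\label{past}
\sum_{1\le r\le k}f_{\ell_r}\mathbf 1\{s_k-s_r<1/\omega_{\ell_r}\}=\Lambda_k(s_k)+f_{\ell_k}\le\tfrac38 .
\end{equation}
Apply the same construction to the reversed sequence, and reflect the resulting times by $s\mapsto4W-s$. This gives $0\le s_1'\le\dots\le s_N'\le4W$ with
\begin{equation}\label{future}
\sum_{k\le r\le N}f_{\ell_r}\mathbf 1\{s_r'-s_k'<1/\omega_{\ell_r}\}\le\tfrac38 .
\end{equation}
Put $t_k=1+s_k+s_k'\le1+8W$, and define
\[
\psi_\ell(t)=\min\{1,\omega_\ell\dist(t,Z_\ell)\}.
\]
Fix $t\ge1$, and let $k$ be the number of $r\in\{1,\dots,N\}$ with $t_r\le t$. For $r\le k$ we have $t-t_r\ge s_k-s_r$. For $r>k$ we have $t_r-t\ge s_r'-s_{k+1}'$. The point $0$ is at distance at least $1\ge1/\omega_\ell$ from $t$. By \eqref{past} and \eqref{future}, the indices with $\psi_\ell(t)<1$ thus have total weight at most $\frac34$. Hence
\begin{equation}\label{free}
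\sum_{\ell\in E}f_\ell\psi_\ell^2\ge\tfrac14\quad\text{on }[1,\infty).
\end{equation}

\emph{The functions.} Number the elements of $E$ as $1,2,\dots$ so that $\omega_1\le\omega_2\le\cdots$. Put $H_0=0$ and $H_\ell=\sum_{r\le\ell}f_r\psi_r^2$, and define $\eta_\ell\geq0$ by
\[
\eta_\ell^2=(1-4H_{\ell-1})_+^3-(1-4H_\ell)_+^3 .
\]
By \eqref{free}, the sum of these functions telescopes to $1$ on $[1,\infty)$. The fundamental theorem of calculus gives
\[
\eta_\ell=\sqrt{12f_\ell}\;\psi_\ell\,\varphi_\ell,\qquad
\varphi_\ell=\Big(\int_0^1\big(1-4H_{\ell-1}-4uf_\ell\psi_\ell^2\big)_+^2\,du\Big)^{1/2}\le1 .
\]
In particular, $\eta_\ell$ vanishes on $Z_\ell$. Because of the ordering, $H_{\ell-1}+uf_\ell\psi_\ell^2$ is $2\omega_\ell$-Lipschitz in $t$ for each $u\in[0,1]$. By the triangle inequality in $L^2(0,1)$, the function $\varphi_\ell$ is $8\omega_\ell$-Lipschitz. Therefore $|\eta_\ell'|\le9\sqrt{12f_\ell}\,\omega_\ell\le32\sqrt{f_\ell}\,\omega_\ell$.

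(b) For integers $r\ge0$, let $\chi_r(t)=\cos\big(\frac\pi2(\omega(t-1)-r)\big)$ if $|\omega(t-1)-r|\le1$, and $\chi_r(t)=0$ otherwise. Then $\chi_r(0)=0$, and $\sum_r\chi_r^2\le1$ with equality on $[1,\infty)$. Only $\chi_r$ is nonzero at $1+r/\omega$. The map $t\mapsto(\chi_r(t))_r$ is $\frac\pi2\omega$-Lipschitz in the Euclidean norm.

Cut $\sigma$ into consecutive rounds $r=1,2,\dots$, closing a round as soon as the weights $f_{\ell_k}$ of its calls add up to at least $\frac14$. There are at most $1+4\omega W$ rounds, and each has weight at most $\frac38$. Give the calls of round $r$ the time $1+r/\omega$, so that $t_N\le2+4W$.

Let $E_r\subset E$ be the set of indices not called in round $r$, with $E_r=E$ for $r=0$ and after the last round. Put
\[
\eta_\ell^2=\sum_{r\ge0}f_{\ell,r}\chi_r^2,\qquad f_{\ell,r}=\frac{f_\ell\,\mathbf 1\{\ell\in E_r\}}{\sum_{\ell'\in E_r}f_{\ell'}}\le\tfrac85f_\ell .
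\]
This is a partition with the required sizes, and $\sum_\ell\eta_\ell^2=\sum_r\chi_r^2$. If call $k$ lies in round $r$, then $\eta_{\ell_k}$ on $[0,t_k]$ involves only the earlier rounds and the coefficient $f_{\ell_k,r}=0$. It is thus determined by $\ell_1,\dots,\ell_k$.

(c) Put $\eta_0^2=\sum_{r\text{ even}}\chi_r^2$, and $\eta_\ell^2=f_\ell\sum_{r\text{ odd}}\chi_r^2$ for $\ell\in E$. Let $r_k$ be the number of calls to $0$ among the first $k$. Take $t_k=1+(2r_k-1)/\omega$ if $\ell_k=0$, and $t_k=1+2r_k/\omega$ otherwise. These times are nondecreasing, $\eta_{\ell_k}(t_k)=0$, and the functions do not depend on $\sigma$.
\end{proof}

\begin{proposition}\label{prop}
Let $E\subset\cI$ and $a=1$, or let $E\subset\cJ$ and $a=2$. Let $\omega_\ell\ge1$, $\ell\in E$, satisfy
\[
\Phi_E:=\sum_{\ell\in E}L_\ell\omega_\ell^{-a}\ge9216\,\rho,
\]
and put $f_\ell=L_\ell\omega_\ell^{-a}/\Phi_E$. Consider a deterministic method.
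\begin{itemize}
\item[\rm(i)] Suppose that all $f_\ell\le\frac18$, and that the method is scheduled or all $\omega_\ell$ are equal. Then on some instance the relative error is at least $\exp\big(-2-8\sum_{\ell\in E}f_\ell N_\ell/\omega_\ell\big)$.
\item[\rm(ii)] If all $\omega_\ell=\omega$, then on some instance the relative error is at least $\exp(-1-2N_0/\omega)$.
\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:ops} to the partitions of Lemma \ref{lem:part}. For $\ell\in E$ we get $\|M_\ell\|\le9216\rho L_\ell/\Phi_E\le L_\ell$. A self-adjoint positive semidefinite operator of norm at most $\beta_j$ is $\beta_j^{-1}$-cocoercive. We thus obtain a family of models, which is causal in cases (b) and (c). Since $\dist(\xi,\cK_N)=e^{-t_N}\|\xi\|$, Lemma \ref{lem:resist} gives both claims.
\end{proof}

\subsection{Sharpness of the function $\Phi$}
\begin{theorem}\label{thm:lower}
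Let $\nu\in[1,\infty)^{\cL}$, $q\ge1$ and $c_0=4\cdot10^4$. Let $D$ be the number of distinct values of $\lceil\log_2\nu_\ell\rceil$ for $\ell\ne0$. Consider a deterministic method with $N_\ell\le q\nu_\ell$ for all $\ell\in\cL$. Suppose that
\begin{itemize}
\item[\rm(i)] the method is scheduled and $\Phi(\nu)\ge c_0\rho$, or
\item[\rm(ii)] $\Phi(\nu)\ge4Dc_0\rho$.
\end{itemize}
Then there is an affine instance on which $\|\hat x-x^*\|\ge e^{-10q}\|x_0-x^*\|>0$.
\end{theorem}

\begin{proof}
Suppose first that $L_\ell/\nu_\ell\ge\rho$ for some $\ell\ne0$. Then Lemma \ref{lem:shift} with $E=\{\ell\}$ gives a relative error of at least $\exp(-2(1+q\nu_\ell)/\nu_\ell)\ge e^{-4q}$.

Now suppose that $L_\ell/\nu_\ell<\rho$ for all $\ell\ne0$. The last term of \eqref{Phi} is then less than $\rho$. Hence one of the first four terms is at least $9216\rho$ in case (i), and at least $4D\cdot9216\rho$ in case (ii).

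If this term is $\mu/\nu_0$ or $\beta/\nu_0^2$, apply Proposition \ref{prop}(ii) with $\omega=\nu_0$ and $E=\cI$ or $E=\cJ$. The relative error is at least $e^{-1-2q}$.

Otherwise, the term is the sum over $\cI$ or over $\cJ$. In case (i), let $E$ be that index set and $\omega_\ell=\nu_\ell$. In case (ii), put $\omega_\ell=2^{\lceil\log_2\nu_\ell\rceil}<2\nu_\ell$, and let $E$ be the subset of indices with a common value of $\omega_\ell$ that contributes most to the sum. In both cases $\Phi_E\ge9216\rho$. Since $L_\ell\omega_\ell^{-a}<\rho$, all $f_\ell\le\frac18$. Proposition \ref{prop}(i) gives a relative error of at least $e^{-2-8q}\geq e^{-10q}$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} is the converse of Theorem \ref{thm:linear}. It also gives the converse of Theorem \ref{thm:res}. Indeed, take $q=1$ and $\rho=\Phi(\nu)/c_0$, and use $\dist(0,F\hat x)\ge\rho\|\hat x-x^*\|$. Then every scheduled method with $N_\ell\le\nu_\ell$ has a residual $\Omega(\Phi(\nu)\|x_0-x^*\|)$ on some instance.
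\end{remark}

\section{Optimal evaluation counts}\label{sec:cor}
Suppose that a deterministic method guarantees a relative error $\varepsilon\le e^{-11}$ with at most $N_\ell$ calls to operator $\ell$. Put $q=\frac1{11}\log\frac1\varepsilon$ and $\nu_\ell=1+N_\ell/q$. Since $e^{-10q}>\varepsilon$, Theorem \ref{thm:lower} implies
\begin{equation}\label{nec}
\Phi(\nu)<4Dc_0\rho,\qquad\text{and}\qquad\Phi(\nu)<c_0\rho\ \text{ if the method is scheduled.}
\end{equation}
We begin with the three-operator problem of \cite{QGZT}.

\begin{corollary}
Let $n=m=1$, let $\mu/\rho$ and $\beta/\rho$ exceed a sufficiently large absolute constant, and let $\varepsilon\le\rho/(\mu+\beta)$. One scheduled method attains the relative error $\varepsilon$ with numbers of calls to $A$, $B$ and $C$ of the respective orders
\[
\Big(\frac\mu\rho+\sqrt{\frac\beta\rho}\Big)\log\frac1\varepsilon,\qquad\frac\mu\rho\log\frac1\varepsilon,\qquad\frac\beta\rho\log\frac1\varepsilon .
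\]
No deterministic method improves any one of these orders, however often it calls the other two operators.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:linear} with the counts $5\mu/\rho+\sqrt{5\beta/\rho}$, $5\mu/\rho$ and $5\beta/\rho$. Each term of \eqref{Phi} is at most $\rho/5$, and $\log\nu_0=O(\log\frac1\varepsilon)$. For the converse, use \eqref{nec} with $D\le2$ and consider the terms of \eqref{Phi} separately.
\end{proof}

In the remaining statements, the \emph{complexity} is the least worst-case total number of calls to the single-valued operators that guarantees the stated accuracy.

\begin{corollary}\label{cor:equal}
Let $\kappa=(\mu+\beta)/\rho\ge10^4$ and $\varepsilon\le e^{-4}$. Among all deterministic methods, the complexity of reaching the relative error $\varepsilon$ is
\begin{itemize}
\item[\rm(i)] $\Theta\big((\kappa+m\sqrt\kappa)\log\frac1\varepsilon\big)$ if $n=0$ and all $\beta_j=\beta/m$;
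\item[\rm(ii)] $\Theta\big(n\kappa\log\frac1\varepsilon\big)$ if $m=0$ and all $\mu_i=\mu/n$.
\end{itemize}
\end{corollary}

\begin{proof}
For the upper bounds, use Theorem \ref{thm:linear}. In (i), take $\nu_0=\sqrt{3\kappa}$ and $\nu_j=\max\{3\kappa/m,\sqrt{3\kappa}\}$. In (ii), take all $\nu_\ell=2\kappa$.

Conversely, let $N'$ bound the total number of calls to $\cI\cup\cJ$. Lemma \ref{lem:shift} with $E=\cI\cup\cJ$ gives $N'+1\ge\frac\kappa2\log\frac1\varepsilon$. This suffices if $|E|<8$. If $|E|\ge8$, apply also Proposition \ref{prop}(i), with $\omega=\sqrt\kappa/96$ in (i) and $\omega=\kappa/9216$ in (ii). Then $f_\ell=1/|E|$, and
\[
N'\ge\frac{|E|\,\omega}8\Big(\log\frac1\varepsilon-2\Big)\ge\frac{|E|\,\omega}{16}\log\frac1\varepsilon .\qedhere
\]
\end{proof}

The two lower bounds in Corollary \ref{cor:equal}(i) are essentially those of \cite{PR} and \cite{WS}. What is new in this special case is that a deterministic method attains their sum. The same comment applies to the next result, which should be compared with the $O(m/\varepsilon)$ evaluations of Halpern's iteration \cite{Lieder}.

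\begin{corollary}
Let $T_1,\dots,T_m:\cH\to\cH$ be nonexpansive, and let $T=\frac1m\sum_jT_j$ have a fixed point $x^*$. For $\varepsilon\le10^{-6}$, the deterministic complexity of finding $\hat x$ with $\|\hat x-T\hat x\|\le\varepsilon\|x_0-x^*\|$ is
\[
\Theta\Big(\frac1\varepsilon+\frac m{\sqrt\varepsilon}\Big).
\]
\end{corollary}

\begin{proof}
Take $A=0$ and $C_j=(\Id-T_j)/m$, so that $\beta_j=2/m$. If all counts equal $\nu$, then $\Phi=4/\nu^2+2/(m\nu)$. Theorem \ref{thm:res} gives the upper bound with $\nu=O(\varepsilon^{-1/2}+(m\varepsilon)^{-1})$.

For the lower bound, use the instances from the proof of Corollary \ref{cor:equal}(i) with $\beta=1$ and $\rho=e^4\varepsilon\le10^{-4}$. They have $Ax=\rho x-Qb$, where $Qb$ is fixed before the first call. The operator $mC_j+A$ is $(1+\rho)^{-1}$-cocoercive. Hence $T_j=\Id-mC_j-A$ is nonexpansive, and evaluating it takes one call to $C_j$. Since $\Id-T=F$ is $\rho$-strongly monotone, the required residual forces a relative error of at most $e^{-4}$. The lower bound of Corollary \ref{cor:equal}(i), with $\kappa=e^{-4}/\varepsilon$, now applies.
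\end{proof}

\begin{corollary}
For arbitrary constants and $\rho>0$, put
\[
\mathcal N=\frac1\rho\Big(\sum_{i\in\cI}\mu_i^{1/2}\Big)^2+\frac\beta\rho+\frac1{\sqrt\rho}\Big(\sum_{j\in\cJ}\beta_j^{1/3}\Big)^{3/2}.
\]
If $\mathcal N\ge6c_0(n+m)$, then for all sufficiently small $\varepsilon$ the complexity of reaching the relative error $\varepsilon$ by scheduled methods is $\Theta(\mathcal N\log\frac1\varepsilon)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:linear} with $\nu_0=1+5\mu/\rho+\sqrt{5\beta/\rho}$ and
\[
\nu_i=1+\frac{5\mu_i^{1/2}}\rho\sum_{i'}\mu_{i'}^{1/2},\qquad
\nu_j=1+\frac{5\beta_j}\rho+\beta_j^{1/3}\Big(\frac5\rho\sum_{j'}\beta_{j'}^{1/3}\Big)^{1/2}.
\]
Each term of \eqref{Phi} is at most $\rho/5$, and $\sum_{\ell\ne0}\nu_\ell=O(\mathcal N)$.

Conversely, take $\nu$ as in \eqref{nec}, and let $\Sigma=\sum_{\ell\ne0}\nu_\ell$. H\"older's inequality gives
\[
\Big(\sum_i\mu_i^{1/2}\Big)^2\le\Phi(\nu)\Sigma,\qquad\beta\le\Phi(\nu)\Sigma,\qquad\Big(\sum_j\beta_j^{1/3}\Big)^3\le\Phi(\nu)\Sigma^2 .
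\]
Thus $\mathcal N\le3c_0\Sigma$, and $\sum_{\ell\ne0}N_\ell=q(\Sigma-n-m)\ge q\mathcal N/(6c_0)$.
\end{proof}

\section{Conclusions}
The function $\Phi$ describes how the work of a scheduled splitting method can be distributed among the resolvent, the Lipschitz operators and the cocoercive operators. The description is sharp up to absolute constants and an additive logarithmic overhead, and it is attained by a multirate algorithm with momentum. It shows that the two kinds of single-valued operators behave differently under splitting: with equal constants, only cocoercive terms are worth keeping separate, and the gain is a factor of order $\min\{m,\sqrt\kappa\}$. One question remains open. For deterministic methods that choose their order of evaluation adaptively, our bounds differ by the number $D$ of dyadic scales among the counts, and we do not know whether such methods can exploit this factor.

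\begin{thebibliography}{99}
\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.
\bibitem{AMTT} F. J. Arag\'on-Artacho, Y. Malitsky, M. K. Tam, D. Torregrosa-Bel\'en, Distributed forward-backward methods for ring networks, Comput. Optim. Appl. 86 (2023).
\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BD} L. M. Brice\~no-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, SIAM J. Optim. 28 (2018).
\bibitem{CL} L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).
\bibitem{Davis} D. Davis, SMART: the stochastic monotone aggregated root-finding algorithm, arXiv:1601.00698.
\bibitem{Dia} J. Diakonikolas, A block coordinate and variance-reduced method for generalized variational inequalities of Minty type, arXiv:2411.00979.
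\bibitem{GM} D. Gabay, B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, Comput. Math. Appl. 2 (1976).
\bibitem{HXZ} Y. Han, G. Xie, Z. Zhang, Lower complexity bounds of finite-sum optimization problems: the results and construction, arXiv:2103.08280.
\bibitem{KB} D. Kovalev, E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv:2411.14601.
\bibitem{LO} G. Lan, Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996.
\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021).
\bibitem{MT} Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020).
\bibitem{ProxSkip} K. Mishchenko, G. Malinovsky, S. Stich, P. Richt\'arik, ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!, ICML, 2022.
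\bibitem{MGR} A. Mokhtari, M. G\"urb\"uzbalaban, A. Ribeiro, Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate, arXiv:1611.00347.
\bibitem{MBG} M. Morin, S. Banert, P. Giselsson, Nonlinear forward-backward splitting with momentum correction, arXiv:2112.00481.
\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{PR} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.
\bibitem{CSAGA} Y. Park, E. K. Ryu, Linear convergence of cyclic SAGA, arXiv:1810.11167.
\bibitem{QGZT} L. Qin, A. Gibali, C. Zhang, Y. Tang, Nonlinear three-operator splitting algorithms with momentum for monotone inclusions, arXiv:2511.14050.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000).
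\bibitem{VGO} N. D. Vanli, M. G\"urb\"uzbalaban, A. Ozdaglar, Global convergence rate of proximal incremental aggregated gradient methods, arXiv:1608.01713.
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
\bibitem{ZCSL} S. Zhang, S. Choudhury, S. U. Stich, N. Loizou, Communication-efficient gradient descent-ascent methods for distributed variational inequalities: unified analysis and local updates, ICLR, 2024.
\bibitem{Zhou} Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.
\end{thebibliography}
\end{document}
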